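# A closed formula for the Chvátal–Gomory bound of random quadratic programs with box constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding all $A$-odd cycle inequalities to the McCormick relaxation of the box-constrained quadratic program (BoxQP) gives the bound of the Chvátal–Gomory closure. We determine this bound for random instances of size $n$ and density $p$. The non-zero off-diagonal entries are independent, symmetric, and bounded away from $0$ and $\infty$, and the remaining data are bounded. If $np^2\ge(3+\varepsilon)\log n$, then with high probability the bound is given *exactly* by a formula that can be evaluated in linear time. The same holds if the convex square terms are kept. The constant $3$ is sharp: for $np^2\le(3-\varepsilon)\log n$ and $np\ge\log^3 n$, the formula fails with high probability. For $np=n^{\alpha}$ with $0<\alpha<1$ and $1/\alpha\notin\mathbb Z$, the share of the McCormick gap that is closed tends to $2/(\lfloor 1/\alpha\rfloor+2)$.

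**Keywords** Nonconvex quadratic programming · Chvátal–Gomory closure · Random instances · Fractional triangle decomposition

## 1 Introduction

De Vries and Perscheid [4] give a compact linear program that enforces all $A$-odd cycle inequalities for

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad x\in[0,1]^n. \tag{BoxQP}$$

They compute its value $z^\bullet_{\mathcal M}$ on 99 random benchmark instances, which takes up to two hours per instance. The stronger bound $z^\bullet_{\mathcal M^2}$, which keeps the convex square terms, remained out of reach for $n>40$.

Their Table 2 shows a pattern on which they do not comment. For all fifteen instances of density 75%, the value $z^\bullet_{\mathcal M}$ is a multiple of $1/12$ to the printed precision. For many sparser instances it is not. We ask where the twelfths come from, and at which density they appear.

Put

$$h_i=2c_i+\sum_{j=1}^nQ_{ij},\qquad a_i=Q_{ii}^+,\qquad K=\sum_{i<j}Q_{ij}+2\sum_ic_i-\sum_iQ_{ii}^-,$$

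where $t^\pm=\max\{\pm t,0\}$. We show that random instances (Definition 2.1) with $np^2\ge(3+\varepsilon)\log n$ satisfy

$$z^\bullet_{\mathcal M}=\frac K4-\frac1{12}\Big(\sum_{i<j}|Q_{ij}|+\sum_i(|h_i|-a_i)^+\Big) \tag{1}$$

with high probability. For integer data, this is a multiple of $1/12$. A similar formula gives $z^\bullet_{\mathcal M^2}$. Both are proved in Sect. 3. Section 4 shows that the constant $3$ cannot be lowered, and that for sparser matrices the ratio of $z^\bullet_{\mathcal M}$ to the McCormick bound has plateaus at $\frac13,\frac24,\frac35,\dots$

## 2 Previous work and notation

The $A$-odd cycle inequalities describe the Chvátal–Gomory closure of the McCormick relaxation [2, 3]. The closest earlier result on random instances is due to Poljak and Tuza [12]. They study the cycle relaxation of unweighted max-cut on $G(n,p)$. Its value is $(\frac23+o(1))|E|$ for $p=\Omega(\sqrt{\log n/n})$, and $(1-o(1))|E|$ if $np\to\infty$ and $np=n^{o(1)}$. These are first-order estimates. We obtain the exact optimum and its sharp threshold, allow weights, linear terms and a diagonal, and find the plateaus between their two regimes.

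Exactness is a fractional triangle decomposition problem, here with signs and weights. For $G(n,p)$ itself, the threshold problem goes back to Yuster [13]. The best sufficient conditions known to us are $p\ge n^{-4/11+o(1)}$ [10] and $p\ge n^{-1/2+o(1)}$ [8]. We quote these two preprints from memory, and no proof depends on them.

Our argument combines two known ideas. The first is Garland's localization of a quadratic form to vertex links [7], which Kahle [9] applied to random clique complexes. The second is the signed square root substitution, as in Matoušek's extrapolation argument for expanders [11].

**Definition 2.1** Fix $b\ge1$ and a symmetric random variable $\xi$ with $1\le|\xi|\le b$. In a *random instance of density* $p=p(n)$, the entries $Q_{ij}=Q_{ji}$ with $i<j$ are independent. Each is $0$ with probability $1-p$ and a copy of $\xi$ otherwise. The numbers $Q_{ii}$ and $c_i$ are arbitrary elements of $[-b,b]$ and may depend on the other entries.

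We write $\mu=\mathbb E|\xi|$ and $D=np$. Logarithms are natural, and *whp* means with probability tending to $1$. Implied constants may depend on $b$, $\varepsilon$ and other fixed parameters.

Let $N=\{1,\dots,n\}$, and let $G=(N,E)$ be the graph of the non-zero off-diagonal entries. For $e=ij$ put $q_e=|Q_{ij}|$ and $\sigma_e=\operatorname{sgn}Q_{ij}$. The relaxations of [4] have variables $x_i$, $X_{ij}$ and $Y_i$, where the last two stand for $x_ix_j$ and $x_i^2$. We substitute

$$s_i=2x_i-1\in[-1,1],\qquad S_{ij}=4X_{ij}-2x_i-2x_j+1 .$$

The McCormick inequalities become

$$|s_i+s_j|\le1+S_{ij},\qquad |s_i-s_j|\le1-S_{ij}. \tag{2}$$

Let $w^A_e=(1+S_e)/2$ and $w^B_e=1-w^A_e$. For a cycle $E^A\,\dot\cup\,E^B$ with $|E^A|$ odd, the $A$-odd cycle inequality is

$$\sum_{e\in E^A}w^A_e+\sum_{e\in E^B}w^B_e\ge1. \tag{3}$$

Put $w_e=(1+\sigma_eS_e)/2$, so that $\{w_e,1-w_e\}=\{w_e^A,w_e^B\}$. A cycle $C$ is *frustrated* if it has an odd number of edges with $\sigma_e=1$. In that case $\sum_{e\in C}w_e\ge1$ is one of the inequalities (3).

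At an optimum, $Y_i=x_i$ if $Q_{ii}<0$. If $Q_{ii}\ge0$, the linear relaxation uses $Y_i=s_i^+$ and the convex quadratic relaxation uses $x_i^2$. In both cases the objective becomes

$$\frac14\Big(K+\sum_{e\in E}q_e(2w_e-1)+\sum_{i\in N}g_i(s_i)\Big), \tag{4}$$

where $g_i(s)=h_is+a_i|s|$ in the linear case and $g_i(s)=h_is+a_i(1+s^2)/2$ in the quadratic case. The minima of (4) subject to (2) and (3) are $z^\bullet_{\mathcal M}$ and $z^\bullet_{\mathcal M^2}$, respectively. We write $z^\bullet$ for either. The linear bound without (3) is $z_{\mathcal M}$.

Every point with all $|s_i|\le\frac13$ and all $|S_e|\le\frac13$ satisfies (2) and (3). Minimizing over this cube gives

$$z^\bullet\le\zeta:=\frac14\Big(K-\frac13\sum_{e\in E}q_e+\sum_{i\in N}g_i^*\Big),\qquad g_i^*=\min_{|s|\le1/3}g_i(s). \tag{5}$$

In the linear case, $\zeta$ is the right-hand side of (1). In the quadratic case, $g_i^*=a_i/2-h_i^2/(2a_i)$ if $3|h_i|<a_i$, and $g_i^*=5a_i/9-|h_i|/3$ otherwise.

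Choose $\tau_i\in\{\pm1\}$ with $\tau_ih_i\le0$. Let $m_i=(|h_i|-a_i)^+$ in the linear case and $m_i=(|h_i|-a_i/3)^+$ in the quadratic case. If $m_i>0$, the minimum $g_i^*$ is attained at $\tau_i/3$, where $g_i$ has derivative $-\tau_im_i$. If $m_i=0$, it is the global minimum of $g_i$. By convexity,

$$g_i(s)\ge g_i^*+m_i\big(\tfrac13-\tau_is\big)\qquad\forall\,s\in\mathbb R. \tag{6}$$

In all cases, $g_i^*$ is attained at some $s$ with $\tau_is\ge0$.

Besides standard concentration inequalities, we use three results.

* **Bandeira and van Handel** [1, Corollary 3.12 and Remark 3.13]. Let $M$ be a symmetric random matrix of order at most $n$ with independent centered entries on and above the diagonal. If $|M_{ij}|\le\beta$ and $\sum_j\mathbb EM_{ij}^2\le v$ for all $i$, then $\Pr(\|M\|\ge C\sqrt v+t)\le n\,e^{-t^2/(C\beta^2)}$ for a universal constant $C$.
* **Finner** [6]. If events $B_1,\dots,B_r$ are determined by independent variables, and each variable affects at most two of them, then $\Pr(\bigcap_k B_k)\le\prod_k\Pr(B_k)^{1/2}$.
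* **Erdős** [5]. A sum of $k$ reals of absolute value at least $1$, with independent uniform signs, lies in a given interval of length $L\ge1$ with probability $O(L/\sqrt k)$.

## 3 The closed formula

**Theorem 3.1** *Fix $\varepsilon>0$ and let $np^2\ge(3+\varepsilon)\log n$. Then whp a random instance satisfies $z^\bullet=\zeta$, for both relaxations and all admissible $c_i$ and $Q_{ii}$. Moreover, every optimal solution has $w_e=\frac13$ for all $e\in E$, and $x_i=\frac12+\frac{\tau_i}6$ whenever $m_i>0$.*

We derive Theorem 3.1 from Lemmas 3.3–3.5. The first lemma turns an approximate dual solution into a proof of exact optimality. The other two construct such an approximate solution.

**Definition 3.2** Let $\mathcal T$ be a family of three-element subsets of a finite set $F$, with weights $y_T\ge0$. The *load* of $e\in F$ is $L_e=\sum_{T\ni e}y_T$. The *form* of $y$ is

$$B(\psi)=\sum_{T=\{e,f,g\}\in\mathcal T}y_T(\psi_e\psi_f+\psi_f\psi_g+\psi_g\psi_e),\qquad\psi\in\mathbb R^F.$$

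**Lemma 3.3** *Let $r\in\mathbb R^F_{\ge0}$. Suppose that $|L_e-r_e|\le r_e/20$ for all $e$, and that $B(\psi)\ge-\frac1{20}\sum_er_e\psi_e^2$ for all $\psi$. If $u\in\mathbb R^F$ satisfies $\sum_{e\in T}u_e\ge0$ for all $T\in\mathcal T$, then*

$$\sum_er_eu_e\ge\frac19\sum_er_e|u_e|.$$

*Proof* Put $\psi_e=\operatorname{sgn}(u_e)\sqrt{|u_e|}$. Fix $T=\{e,f,g\}$, and let $P$ and $M$ be the sums of the positive and of the negative parts of $u_e,u_f,u_g$. Then $P\ge M$. We claim that

$$\psi_e\psi_f+\psi_f\psi_g+\psi_g\psi_e\le P-\tfrac32M. \tag{7}$$

We use $\sqrt{\alpha\beta}\le(\alpha+\beta)/2$ and $\sqrt\alpha+\sqrt\beta\ge\sqrt{\alpha+\beta}$ for $\alpha,\beta\ge0$.

* If no entry is negative, the left-hand side is at most $P$.
* If one entry is negative, it is at most $P/2-\sqrt{PM}\le P/2-M$.
* If two entries are negative, it is at most $M/2-\sqrt{PM}\le-M/2$.

Since $P\ge M$, each case gives (7).

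Let $U^\pm=\sum_er_eu_e^\pm$. Summing (7) with weights $y_T$ yields

$$-\tfrac1{20}(U^++U^-)\le B(\psi)\le\sum_eL_e\big(u_e^+-\tfrac32u_e^-\big)\le\tfrac{21}{20}U^+-\tfrac{57}{40}U^-.$$

Hence $U^+\ge\frac54U^-$, which is equivalent to the assertion. □

For later use, the next lemma also covers the unsigned case $\xi\equiv1$, in which every triangle is frustrated. Put $\kappa=1$ in that case and $\kappa=\frac12$ for symmetric $\xi$. Given two edges $ij$ and $ik$, the entry $Q_{jk}$ completes a frustrated triangle with probability $\kappa p$. Conditioned on this, $q_{jk}$ has mean $\mu$.

**Lemma 3.4** *Suppose that $\Delta:=\kappa np^2\ge(\frac32+\varepsilon)\log n$. Then whp the frustrated triangles of $G$, regarded as subsets of $E$, have weights such that $L_e=(1+o(1))q_e$ uniformly in $e$, and $B(\psi)\ge-o(1)\sum_eq_e\psi_e^2$ uniformly in $\psi$.*

*Proof* Let $\mathcal T$ be the set of frustrated triangles, and let $t_e$ be the number of them that contain $e$. Define

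$$d_e=\frac1{\mu^2\Delta}\sum_{\{e,f,g\}\in\mathcal T}q_fq_g .$$

Since $D\ge\sqrt n$, Bernstein's inequality shows that whp all degrees are at most $2D$ and

$$\sum_{k\ne i}q_{ik}=\mu D+O\big(\sqrt{D\log n}\big)\qquad\forall\,i\in N. \tag{8}$$

We establish three further properties.

*(i) For some constant $\delta>0$, whp $\delta\Delta\le t_e\le8\Delta$ for all $e\in E$.*

Given $Q_e\ne0$, the number $t_e$ is binomial with parameters $n-2$ and $\kappa p^2$. Chernoff's bounds give $\Pr(t_e>8\Delta)\le e^{-8\Delta}$ and $\Pr(t_e<\delta\Delta)=O(e^{-\theta\Delta})$, where $\theta=1-\delta\log(e/\delta)$. Choose $\delta$ so small that $\theta(\frac32+\varepsilon)>\frac32$. There are $O(n^2p)=O(n^{3/2}\sqrt\Delta)$ edges in expectation, so the expected number of exceptions tends to $0$. In particular, whp $\delta/b^2\le d_e\le8b^2$ for all $e$.

*(ii) Whp, for every ordered pair $(i,j)$ with $ij\in E$,*

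$$\sum_{k:\ ijk\in\mathcal T}|d_{ik}-1|=O(\Delta^{3/4}).$$

Condition on rows $i$ and $j$ of the off-diagonal part of $Q$. They determine the set $R$ of vertices $k$ with $ijk\in\mathcal T$. We may assume that $|R|\le8\Delta$ and that (8) holds for $i$. For $k\in R$,

$$\mu^2\Delta\,d_{ik}=\sum_{l}q_{il}\,q_{kl}\,\mathbf 1[ikl\in\mathcal T].$$

The term $l=j$ is at most $b^2$. The other terms are independent, lie in $[0,b^2]$, and have means $q_{il}\kappa p\mu$. By (8), these means add up to $\mu^2\Delta+O(p\sqrt{D\log n})=\mu^2\Delta+o(\Delta^{3/4})$. Bernstein's inequality therefore bounds the probability of the event $|d_{ik}-1|>\Delta^{-1/4}$ by $\exp(-\Omega(\sqrt\Delta))$.

An entry $Q_{kl}$ affects only the events belonging to $k$ and $l$. By Finner's inequality and a union bound over subsets of $R$, at least $\Delta^{3/4}$ of the events occur with probability at most

$$2^{8\Delta}\exp\big(-\Omega(\Delta^{5/4})\big)=o(n^{-2}).$$

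So whp this happens for no pair $(i,j)$. Together with (i), this proves (ii).

*(iii) Let $W^i$ be the matrix indexed by the neighbors of $i$, with entries $W^i_{jk}=q_{jk}\mathbf 1[ijk\in\mathcal T]$. Whp $W^i\succeq-O(\sqrt\Delta)I$ for all $i$.*

Condition on row $i$ and assume that $i$ has degree at most $2D$. The entries of $W^i$ above the diagonal are independent, lie in $[0,b]$, and have mean $\kappa\mu p$ and variance at most $b^2p$. By [1], with probability at least $1-n^{-2}$,

$$\|W^i-\mathbb EW^i\|=O\big(\sqrt{Dp}+\sqrt{\log n}\big)=O(\sqrt\Delta).$$

Moreover, $\mathbb EW^i=\kappa\mu p(J-I)\succeq-bI$, where $J$ is the all-ones matrix. This proves (iii).

Now put $v_e=q_e/d_e$ and $y_{\{e,f,g\}}=v_ev_fv_g/(\mu^2\Delta)$. By (i), we have $|1/(d_fd_g)-1|=O(|d_f-1|+|d_g-1|)$. Applying (ii) at both ends of $e$ gives

$$L_e=\frac{q_e}{d_e}\cdot\frac1{\mu^2\Delta}\sum_{\{e,f,g\}\in\mathcal T}\frac{q_fq_g}{d_fd_g}=\frac{q_e}{d_e}\big(d_e+O(\Delta^{-1/4})\big)=(1+o(1))q_e .$$

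Two edges of a triangle share exactly one vertex. Grouping the terms of $B$ by this vertex, we obtain

$$B(\psi)=\frac1{2\mu^2\Delta}\sum_{i\in N}(\phi^i)^T\widetilde W^i\phi^i,\qquad \phi^i_j=v_{ij}\psi_{ij},\qquad\widetilde W^i_{jk}=v_{jk}\mathbf 1[ijk\in\mathcal T].$$

By (i) and by (ii) for the pair $(j,i)$, row $j$ of the symmetric matrix $\widetilde W^i-W^i$ has absolute sum $O(\Delta^{3/4})$. With (iii), this gives $\widetilde W^i\succeq-O(\Delta^{3/4})I$. Since the $v_e$ are bounded and $q_e\ge1$, we conclude that $B(\psi)\ge-O(\Delta^{-1/4})\sum_eq_e\psi_e^2$. □

The vertex terms are handled by an additional vertex $0$. Let $F=E\cup\{0i: i\in N\}$ and $H=\{ij\in E:\sigma_{ij}=\tau_i\tau_j\}$. Put $r_e=q_e$ for $e\in E$ and $r_{0i}=m_i$ for $i\in N$.

**Lemma 3.5** *Let $\xi$ be symmetric and $D\ge\sqrt n$. Then whp, for both relaxations and all admissible $c_i$ and $Q_{ii}$, the triples $\{0i,0j,ij\}$ with $ij\in H$ have weights such that, uniformly,*

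$$L_{0i}=(1+o(1))m_i,\qquad L_{ij}=o(1),\qquad B(\psi)\ge-o(1)\sum_{e\in F}r_e\psi_e^2 .$$

*Proof* Let $\rho_i=\sum_{j\ne i}Q_{ij}$. Then $m_i=|\rho_i|+O(1)$ and $\tau_im_i=-\rho_i+O(1)$. Regard $\sigma$ as a matrix with zeros outside $E$, and let $\Gamma$ be the adjacency matrix of $G$. We claim that whp:

(a) all degrees are at most $2D$, and $\max_i|\rho_i|=O(\sqrt{D\log n})$;

(b) $\sum_i|\rho_i|=\Omega(n\sqrt D)$;

(c) $\|\sigma\|=O(\sqrt D)$ and $\Gamma\succeq-O(\sqrt D)I$;

(d) for all $i$, we have $\sum_j\Gamma_{ij}|\rho_j|=p\sum_j|\rho_j|+O(D\log n)$ and $\sum_j\sigma_{ij}\rho_j=O(D\log n)$.

Property (a) follows from Bernstein's inequality, and (c) from [1]. For (b), note that $\mathbb E\rho_i^2=\Theta(D)$ and $\mathbb E\rho_i^4=O(D^2)$, so $\mathbb E|\rho_i|=\Omega(\sqrt D)$ by Hölder's inequality. The variance of $\sum_i|\rho_i|$ is $O(nD)$ by the Efron–Stein inequality, and Chebyshev's inequality applies.

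For (d), replace $\rho_j$ by $\rho_j-Q_{ij}$ for $j\ne i$. By (a), this changes each side by $O(D)$, and the new numbers are $O(\sqrt{D\log n})$. They are independent of row $i$. Conditioned on them, both sums over $j$ on the left have independent terms of size $O(\sqrt{D\log n})$ and total variance $O(D^2\log n)$. Bernstein's inequality gives (d) with failure probability $O(n^{-2})$ for each $i$.

Put $Z=\frac p2\sum_jm_j$ and $\eta=\log n/\sqrt D$. Then $Z=\Omega(D^{3/2})$ by (b), and $\eta\to0$. Give the triple of $ij\in H$ the weight $y_{ij}=m_im_j/Z$. By (a), $L_{ij}=y_{ij}=O(\eta)$. The adjacency matrix $\Gamma^H$ of $H$ has entries $(\Gamma_{ij}+\tau_i\sigma_{ij}\tau_j)/2$. Hence (a) and (d) give

$$L_{0i}=\frac{m_i}Z\sum_j\Gamma^H_{ij}m_j=\frac{m_i}{Z}\big(Z+O(D\log n)\big)=(1+O(\eta))m_i .$$

By (c), $\Gamma^H\succeq-O(\sqrt D)I$ for every sign vector $\tau$. Therefore

$$\sum_{ij\in H}y_{ij}\psi_{0i}\psi_{0j}\ge-\frac{O(\sqrt D)}{Z}\sum_im_i^2\psi_{0i}^2\ge-O(\eta)\sum_im_i\psi_{0i}^2 .$$

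For the remaining terms of $B$, we use $2|\psi_{0i}\psi_{ij}|\le\eta^{1/2}\psi_{0i}^2+\eta^{-1/2}\psi_{ij}^2$. By the load estimates, their total absolute value is $O(\eta^{1/2})\sum_{e\in F}r_e\psi_e^2$. □

*Proof of Theorem 3.1* Take the triples and weights of Lemmas 3.4 and 3.5 together. Loads and forms add, so whp the hypotheses of Lemma 3.3 hold for $r$.

Given a feasible point, put $u_e=w_e-\frac13$ for $e\in E$ and $u_{0i}=\frac16-\frac12\tau_is_i$ for $i\in N$. By (3), the sum of $u$ over a frustrated triangle is nonnegative. For $ij\in H$, inequality (2) gives

$$\tau_is_i+\tau_js_j=\tau_i(s_i+\sigma_{ij}s_j)\le2w_{ij},$$

that is, $u_{0i}+u_{0j}+u_{ij}\ge0$. By (4)–(6) and Lemma 3.3, the objective value of the point is at least

$$\zeta+\frac12\sum_{e\in F}r_eu_e\ \ge\ \zeta+\frac1{18}\sum_{e\in F}r_e|u_e| .$$

Together with (5), this shows that $z^\bullet=\zeta$ and that every optimal solution has $u_e=0$ whenever $r_e>0$. □

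The unsigned case gives a by-product. Its constant is best possible, because for $np^2=(\frac32-\varepsilon)\log n$ some edge lies in no triangle whp.

**Corollary 3.6** *If $np^2\ge(\frac32+\varepsilon)\log n$, then whp the triangles of $G(n,p)$ have nonnegative weights such that every edge has load exactly $1$.*

*Proof* Apply Lemma 3.4 with $\xi\equiv1$ and Lemma 3.3 with $r\equiv1$. Every $u$ with nonnegative sums on all triangles then has $\sum_eu_e\ge0$. Farkas' lemma provides the weights. □

## 4 Densities below the threshold

**Theorem 4.1** *Fix $\varepsilon>0$. If $np\ge\log^3n$ and $np^2\le(3-\varepsilon)\log n$, then whp a random instance satisfies $z^\bullet\le\zeta-\frac1{24}$, for both relaxations and all admissible $c_i$ and $Q_{ii}$.*

*Proof* Call an edge *free* if it lies in no frustrated triangle. Let $\rho_i=\sum_{j\ne i}Q_{ij}$ as before. Suppose that some free edge $ij$ satisfies

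$$|\rho_i|,|\rho_j|>3b\qquad\text{and}\qquad\sigma_{ij}\rho_i\rho_j<0. \tag{9}$$

Since $|h_k-\rho_k|\le3b$, we then have $\sigma_{ij}=-\tau_i\tau_j$. Take a minimizer in the cube with $\tau_ks_k\ge0$ for all $k$. It has $w\equiv\frac13$ and $|s_i+\sigma_{ij}s_j|\le\frac13$.

Lower $w_{ij}$ to $\frac14$. Inequalities (2) remain satisfied. So do the inequalities (3) of cycles with at least four edges. Since $ij$ is free, every inequality (3) of a triangle through $ij$ contains a term $1-w_e\ge\frac23$, and thus also remains satisfied. The objective drops by $q_{ij}/24\ge1/24$. It remains to find such an edge.

Fix $k$ and choose $k$ disjoint vertex sets of size $\lfloor n/k\rfloor$. A given pair is a free edge with probability $\pi=p(1-p^2/2)^{n-2}$, and $n^2\pi\to\infty$ by our assumptions. Two distinct pairs are both free edges with probability at most

* $p^2(1-p^2/2)^{2(n-4)}$ if they are disjoint, and
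* $p^2(1-p^2+p^3/4)^{n-3}$ if they share a vertex.

As $np^3\to0$, both expressions equal $(1+o(1))\pi^2$. By Chebyshev's inequality, whp each of the $k$ sets contains a free edge. Also, whp all degrees are at least $D/2$, and any two vertices have $O(\log n)$ common neighbors.

Fix an off-diagonal part with these properties, and $k$ disjoint free edges in it. Choose $\theta\in\{\pm1\}^N$ uniformly and replace $Q_{ij}$ by $\theta_i\theta_jQ_{ij}$. This operation preserves the distribution of the off-diagonal part, the graph $G$, and the set of free edges. With $\lambda_v=\sum_{l\ne v}Q_{vl}\theta_l$, condition (9) for the new matrix reads

$$|\lambda_i|,|\lambda_j|>3b\qquad\text{and}\qquad\sigma_{ij}\lambda_i\lambda_j<0.$$

Let $v$ be one of the $2k$ endpoints. All but $O(\log n)$ neighbors of $v$ are adjacent to no other endpoint. Let $\lambda_v'$ be the part of $\lambda_v$ coming from these private neighbors, so that $|\lambda_v-\lambda_v'|=O(\log n)$. The $2k$ variables $\lambda'_v$ are independent and symmetric. By Erdős' bound, each exceeds $|\lambda_v-\lambda'_v|+3b$ in absolute value with probability $1-O(\log n/\sqrt D)=1-o(1)$.

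Hence (9) fails for all $k$ edges with probability at most $2^{-k}+o(1)$. Since $k$ is arbitrary, the theorem follows. □

For much smaller densities, longer cycles take the place of triangles.

**Theorem 4.2** *Fix an integer $\ell\ge3$. Suppose that $D^{\ell-1}/n\to\infty$ and, if $\ell\ge4$, that $D^{\ell-2}/n\to0$. Then random instances satisfy*

$$\frac{z^\bullet}{z_{\mathcal M}}\to1-\frac2\ell\qquad\text{and}\qquad\frac{z^\bullet-z_{\mathcal M}}{z_{\rm BoxQP}-z_{\mathcal M}}\to\frac2\ell$$

*in probability, where $z_{\rm BoxQP}$ is the optimal value of the BoxQP.*

For $D=n^\alpha$ with $0<\alpha<1$ and $1/\alpha\notin\mathbb Z$, the theorem applies with $\ell=\lfloor1/\alpha\rfloor+2$.

*Proof* All estimates hold whp. Let $W=\sum_eq_e=(1+o(1))\mu nD/2$. Since $D\to\infty$, second moment bounds give $K=o(W)$ and $\sum_i(|h_i|+a_i)=o(W)$. So the objective (4) equals

$$\tfrac12\sum_eq_ew_e-\tfrac14W+o(W),$$

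uniformly over all feasible points. In particular, $z_{\mathcal M}=-W/4+o(W)$.

The multilinear form $\sum_{ij\in E}Q_{ij}s_is_j$ takes its extreme values on $\{\pm1\}^N$. Hoeffding's inequality and a union bound show that these are $O(\sqrt{n|E|})=o(W)$. Hence $z_{\rm BoxQP}=o(W)$. It therefore suffices to show that the minimum of $\sum_eq_ew_e$ subject to (2) and (3) is $W/\ell+o(W)$.

For the upper bound, set $s=0$. Put $w_e=\frac12$ on all edges that lie in a cycle of length less than $\ell$, and $w_e=1/\ell$ on the others. This point satisfies (2) and (3). There are no edges of the first kind if $\ell=3$. Otherwise their expected number is $O(D^{\ell-1})=o(nD)$.

For the lower bound, let

$$\Lambda=\tfrac12(n-2)(n-3)\cdots(n-\ell+1)\,p^{\ell-1},$$

which tends to infinity. Give each frustrated $\ell$-cycle $C$ the weight $y_C=\prod_{f\in C}q_f/(\mu^{\ell-1}\Lambda)$, and write the total weight of the cycles through $e$ as $q_eZ_e$. Given $Q_e\neq0$, the variable $Z_e$ is a sum over paths of length $\ell-1$ between the ends of $e$, and it has mean $1$.

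Edge-disjoint paths contribute independent terms. Two distinct paths with $k\ge1$ common edges have at least $k$ common inner vertices. So there are $O(n^{2(\ell-2)-k})$ such pairs, and each is present with probability $p^{2(\ell-1)-k}$. Thus $\operatorname{Var}Z_e=O(1/D+1/\Lambda)=o(1)$, and consequently $\sum_eq_e|Z_e-1|=o(W)$.

Every feasible point satisfies $0\le w\le1$ and

$$\frac1\ell\sum_eq_eZ_e=\sum_Cy_C\le\sum_Cy_C\sum_{e\in C}w_e=\sum_eq_eZ_ew_e .$$

Hence $\sum_eq_ew_e\ge W/\ell-o(W)$. □

## 5 Comparison with numerical experiments

Table 1 reproduces the bounds reported in [4] for the largest instances.

**Table 1** Values of $-z^\bullet_{\mathcal M}$ from [4, Table 2]. Bold values are multiples of $1/12$ to two decimals.

| Density | $n=100$ | $n=125$ |
|---|---|---|
| 25% | 4116.48, 3906.07, **4459.25** | 6118.03, 6401.29, **6923.00** |
| 50% | 6366.84, 6504.93, 7031.72 | **10879.42**, **10273.75**, **10032.50** |
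| 75% | **9551.75**, **8826.42**, **9614.25** | **16053.67**, **15088.58**, **13917.67** |

The transition is visible, and it moves to lower densities as $n$ grows. At these sizes it lies above the asymptotic threshold $\sqrt{3\log n/n}$, which is $0.37$ for $n=100$ and $0.34$ for $n=125$. Our theorems are asymptotic, and we have not evaluated (1) on the instance files. The table is therefore only consistent with the formula and does not verify it.

The experiments in [4] suggest that the $A$-odd cycle inequalities gain in effect as the density decreases. Theorem 4.2 shows the opposite trend for large $n$: the share $2/\ell$ of the gap that they close falls with the density exponent.

## 6 Conclusion

For random instances above the density $\sqrt{3\log n/n}$, the Chvátal–Gomory closure whp gives exactly the bound of a cube inscribed in it. Both $z^\bullet_{\mathcal M}$ and $z^\bullet_{\mathcal M^2}$ can then be computed with $O(n+|E|)$ arithmetic operations, without separation and without an extended formulation. We have not determined the behavior inside the window $np^2=(3+o(1))\log n$, or the limit of $z^\bullet/z_{\mathcal M}$ at the jumps $D^{\ell-1}=\Theta(n)$.
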